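\documentclass[11pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[An elementary proof of the Gaussian fluctuation law]{Fluctuations of wide two-layer neural networks: an elementary proof of the limiting Gaussian law}
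\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A wide two-layer neural network trained by stochastic gradient descent fluctuates around its mean-field limit. Descours, Guillin, Lacour, Michel, Nectoux and Stos proved that the limiting fluctuation process is centered Gaussian, with a covariance determined by a backward transport equation. We give a short proof of their theorem under the same assumptions. We apply the backward equation to the network of finite width, and find that each fluctuation observable is a sum of independent random variables, one per neuron and one per data point, up to an error that vanishes in $L^1$ at an explicit rate. Gaussianity and the covariance formula then follow from Lindeberg's theorem. The argument uses no stochastic evolution equation, no martingale limit theorem and no estimate in Sobolev spaces.
\end{abstract}

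\maketitle

\section{Introduction}

Two runs of the same training algorithm produce different predictors, because they start from different weights and see different data. This note concerns the law of that variability for wide networks with one hidden layer.

Let $(x_k,y_k)_{k\ge0}$ be independent samples from a law $\pi$ on $\cX\times\cY$, where $\cX$ is a subset of a Euclidean space and $\cY\subset\R$. A network with $N$ neurons, weights $\theta=(\theta^1,\dots,\theta^N)\in(\R^d)^N$ and activation $\sigma_*$ returns
\[
  \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_x(\theta^i),
  \qquad\text{where }\sigma_x=\sigma_*(x,\cdot).
\]
The weights start as independent samples from a law $\mu_0$. They are trained on the square loss by stochastic gradient descent, with learning rate $\alpha>0$ and standard Gaussian perturbations $\varepsilon_k^i$:
\begin{equation}\label{eq:SGD}\tag{SGD}
  \theta^i_{k+1}=\theta^i_k
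  +\frac\alpha N\big(y_k-\hat y_{\theta_k}(x_k)\big)\nabla\sigma_{x_k}(\theta^i_k)
  +\frac{\varepsilon^i_k}{N^\beta}.
\end{equation}
For $\beta>1/2$, the empirical measure $\mu^N_t=\frac1N\sum_{i}\delta_{\theta^i_{\lfloor Nt\rfloor}}$ has a deterministic limit $\bar\mu_t$. For $\beta>3/4$, the \emph{fluctuation process}
\[
  \eta^N_t=\sqrt N\,(\mu^N_t-\bar\mu_t)
\]
has a limit in law $\eta^*$; see~\cite{DGMN}. Descours, Guillin, Lacour, Michel, Nectoux and Stos~\cite[Theorem~3]{DGLMNS} showed that $\eta^*$ is centered Gaussian and computed its covariance. Their result is Theorem~\ref{thm:main} below.

Their proof takes place after the limit $N\to\infty$. It starts from the stochastic evolution equation for $\eta^*$, which is derived in~\cite{DGMN} with a functional central limit theorem for martingales. It then has to show, through a martingale problem, that the increments of the limiting noise are independent of the past of $\eta^*$. Next it extends the equation to time-dependent test functions, solves a backward equation in a weighted Sobolev space, and identifies the law of the resulting functionals of the noise.

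We use the same backward equation, but at fixed $N$. The drift of $\mu^N$ is quadratic in $\mu^N$. The backward equation cancels the part that is linear in $\mu^N-\bar\mu$, and a mean-square bound disposes of the rest. What is left is a sum of deterministic functions of the individual variables $\theta^i_0$ and $(x_k,y_k)$ (Proposition~\ref{prop:expansion}). These variables are independent by assumption, so no independence has to be proved, and the covariance formula comes from adding variances.

The proof thus consists of a discrete Gronwall inequality, a Taylor expansion and Lindeberg's theorem, together with a Neumann series in uniform norms for the backward equation. From~\cite{DGMN} it takes only the existence of the two objects that appear in the statement, $\bar\mu$ and $\eta^*$. It uses no result of~\cite{DGLMNS}.

\subsection*{Related works} $~$

{\bf Mean-field limits and their fluctuations.} Laws of large numbers for two-layer networks are proved in~\cite{MMN,SSa,DGMN}, and central limit theorems in~\cite{SSb,CRBV,DGMN}. Theorem~\ref{thm:main}, the backward equation~\eqref{eq:T}, its use to cancel the drift, and its solution along characteristics are all due to~\cite{DGLMNS}. Descours and Lacour~\cite{DL} apply the theorem to nonlinear observables. We know of no earlier proof other than that of~\cite{DGLMNS}.

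{\bf Coupling.} Lemma~\ref{lem:coupling} is a discrete-time instance of the synchronous coupling in Sznitman's lectures~\cite{Szn}. This coupling is applied to stochastic gradient descent in~\cite{MMN,DBDFS,GNS}. For training by gradient flow, comparison with independent characteristics is also the starting point of the fluctuation results of Chen, Rotskoff, Bruna and Vanden-Eijnden~\cite{CRBV}, and of Feng and Lu~\cite{FL} for residual networks.

{\bf Backward expansions of particle systems.} Propagating the local errors of a finite particle system by a backward semigroup is a known technique. It is developed systematically by Del Moral~\cite{DM}. Jourdain and Tse~\cite{JT} use the master equation in a similar way to separate the initial and dynamical fluctuations of interacting diffusions. Our contribution is to observe that, for~\eqref{eq:SGD}, this technique and the basic coupling bound reduce the theorem to independent summands in the whole range $\beta>3/4$.

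\subsection*{Outline of the paper}
Sections~\ref{sec:setting} and~\ref{sec:LLN-CLT} fix the notation and the assumptions. Section~\ref{sec:main} states the theorem and the finite-width expansion behind it, and Section~\ref{sec:proof} proves them. Section~\ref{sec:pde}, which is deterministic and does not depend on Section~\ref{sec:proof}, solves the backward equation.

\section{Functional setting}\label{sec:setting}

For an integer $m\ge0$, let $\cC_b^m$ be the Banach space of functions $g\in\cC^m(\R^d)$ for which
\[
  \|g\|_m=\sum_{|\ell|\le m}\sup_{w\in\R^d}|\partial^\ell g(w)|
\]
is finite, and let $\cC_b^\infty=\bigcap_m\cC_b^m$. All our estimates use these norms. The bracket $\langle g,\mu\rangle$ is the action of a measure or distribution $\mu$ on $g$. We write $\cP_p(\R^d)$ for the Wasserstein space of order $p$ and $\cD(\R_+,E)$ for the Skorokhod space of paths in $E$.

Sobolev spaces are needed only to say where $\eta^*$ lives. Let $\cH^{J,j}$ be the completion of $\cC_c^\infty(\R^d)$ for the norm given by
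\[
  \|g\|_{\cH^{J,j}}^2=\sum_{|\ell|\le J}\int_{\R^d}\frac{|\partial^\ell g(w)|^2}{1+|w|^{2j}}\,dw,
\]
and let $\cH^{-J,j}$ be its dual. Fix $J_0\ge4\lceil d/2\rceil+8$ and $j_0=\lceil d/2\rceil+2$. For $j=j_0$ the weight is integrable, so $\cC_b^\infty\subset\cH^{J,j_0}$ and $\|g\|_{\cH^{J,j_0}}\le C\|g\|_J$.

\section{Law of large numbers and central limit theorem}\label{sec:LLN-CLT}

\subsection{Assumptions}
Let $\cF^N_k$ be the $\sigma$-field generated by the initial weights and by the data and perturbations of steps $0,\dots,k-1$. Put $\gamma=4\lceil d/2\rceil+5$. Our hypotheses are those of~\cite{DGLMNS}.
\begin{enumerate}[label={(A\arabic*)}, ref={(A\arabic*)}, font=\bfseries, itemsep=3pt, topsep=3pt]
  \item\label{A1} $\sigma_*$ is smooth on $\cX\times\R^d$, and bounded together with each of its derivatives.
  \item\label{A2} Each $(x_k,y_k)$ has law $\pi$ and is independent of $\cF_k^N$, and $\E|y_0|^{16(\gamma+1)}<\infty$.
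  \item\label{A3} $\theta_0^1,\dots,\theta_0^N$ are independent samples from a compactly supported law $\mu_0$.
  \item\label{A4} The $\varepsilon^i_k$ are independent $\mathcal N(0,I_d)$ vectors, and $(\varepsilon_k^i)_{i\le N}$ is independent of $\cF^N_k$ for each $k$.
\end{enumerate}
The symbols $\E_\pi$, $\Var_\pi$ and $\Cov_\pi$ refer to a generic pair $(x,y)\sim\pi$, all other variables being frozen.

We work on an arbitrary bounded time interval $[0,T]$. Constants $C$, and those implicit in $O(\cdot)$, are deterministic. They may depend on $T$, on the model and on the order of the norms involved. They never depend on $N$, $k$, $i$, $(x,y)$ or a test function called $g$.

\subsection{Law of large numbers}

\begin{theorem}[{\cite[Theorem~1]{DGMN}}]\label{thm:LLN}
Under \ref{A1}--\ref{A4} and for $\beta>1/2$, $\mu^N$ converges in probability in $\cD(\R_+,\cP_\gamma(\R^d))$ to the unique $\bar\mu\in\cC(\R_+,\cP_1(\R^d))$ such that
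\begin{equation}\label{eq:LLN}
  \langle g,\bar\mu_t\rangle=\langle g,\mu_0\rangle+\alpha\int_0^t\E_\pi Q_s[g]\,ds
  \qquad\text{for all }g\in\cC_b^\infty,\ t\ge0,
\end{equation}
where $Q_s[g](x,y)=\big(y-\langle\sigma_x,\bar\mu_s\rangle\big)\langle\nabla g\cdot\nabla\sigma_x,\bar\mu_s\rangle$.
\end{theorem}

We shall use equation~\eqref{eq:LLN}, but not the convergence. Linearizing this equation around $\bar\mu_s$ leads to the operator $L_sg=F(s,\cdot)\cdot\nabla g+A_sg$, where
\begin{align*}
  F(s,w)&=\alpha\,\E_\pi\big[(y-\langle\sigma_x,\bar\mu_s\rangle)\nabla\sigma_x(w)\big],\\
  A_sg(w)&=-\alpha\,\E_\pi\big[\langle\nabla g\cdot\nabla\sigma_x,\bar\mu_s\rangle\,\sigma_x(w)\big].
\end{align*}
By~\eqref{eq:LLN} and \ref{A1},
\begin{equation}\label{eq:mu-lip}
  |\langle g,\bar\mu_s-\bar\mu_r\rangle|\le C\|g\|_1|s-r|.
\end{equation}
Hence $F$ and each of its $w$-derivatives are bounded and Lipschitz in $(s,w)$. For the same reason, for $g\in\cC_b^\infty$,
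\begin{align}
  |Q_s[g]|&\le C(1+|y|)\|g\|_1,
  & |Q_s[g]-Q_r[g]|&\le C(1+|y|)\|g\|_2|s-r|,\label{eq:Q}\\
  \|L_sg\|_m&\le C\|g\|_{m+1},
  & \|L_sg-L_rg\|_m&\le C\|g\|_{m+2}|s-r|.\label{eq:L}
\end{align}

\subsection{Central limit theorem}
Of the central limit theorem of~\cite{DGMN}, we keep only the part that provides the process $\eta^*$.

\begin{theorem}[{\cite[Sections~3.1 and~3.3]{DGMN}}]\label{thm:CLT}
Under \ref{A1}--\ref{A4} and for $\beta>3/4$, the sequence $(\eta^N)_{N\ge1}$ is relatively compact in law in $\cD(\R_+,\cH^{-J_0+1,j_0})$, and its limit points have continuous paths.
\end{theorem}

From now on, $\eta^*$ is \emph{any} limit point. We do not assume that it is unique in law, since~\cite{DGLMNS} points out, and repairs, a gap in that part of~\cite{DGMN}. Uniqueness will come out of the proof.

\section{Main result}\label{sec:main}

For $t\ge0$ and $\varphi\in\cC_b^\infty$, the backward transport equation of~\cite{DGLMNS} reads, in our notation,
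\begin{equation}\label{eq:T}\tag{T}
  \partial_sf(s)+L_sf(s)=0\quad\text{for }s\in[0,t],\qquad f(t)=\varphi,
\end{equation}
where $f(s)=f(s,\cdot)$. Theorem~\ref{thm:pde} shows that it has exactly one solution $f^\varphi$ in $\cC^1([0,t]\times\R^d)$, and that $f^\varphi\in\cC^1([0,t],\cC_b^m)$ for every $m$.

\begin{theorem}[{\cite[Theorem~3]{DGLMNS}}]\label{thm:main}
Suppose that \ref{A1}--\ref{A4} hold and that $\beta>3/4$. For all $\varphi_1,\dots,\varphi_n\in\cC_b^\infty$, the continuous process $(\langle\varphi_1,\eta^*\rangle,\dots,\langle\varphi_n,\eta^*\rangle)$ is centered Gaussian. If $\varphi,\psi\in\cC_b^\infty$ and $0\le s\le t$, then
\begin{equation}\label{eq:covariance}
\begin{aligned}
  \Cov\big(\langle\varphi,\eta^*_s\rangle,\langle\psi,\eta^*_t\rangle\big)
  ={}&\Cov\big(f^\varphi(0,\theta_0^1),f^\psi(0,\theta_0^1)\big)\\
  &+\alpha^2\int_0^s\Cov_\pi\big(Q_r[f^\varphi(r)],Q_r[f^\psi(r)]\big)\,dr,
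\end{aligned}
\end{equation}
where $f^\varphi$ solves~\eqref{eq:T} with terminal time $s$, and $f^\psi$ with terminal time $t$.
\end{theorem}

We deduce the theorem from a statement about the finite network. Set
\[
  s_k=\frac kN,\qquad
  \kappa_N=N^{-1}+N^{1-2\beta},\qquad
  \xi_k[g]=Q_{s_k}[g](x_k,y_k)-\E_\pi Q_{s_k}[g].
\]
For deterministic $g$, the variable $\xi_k[g]$ is centered and is a function of $(x_k,y_k)$ alone.

\begin{proposition}\label{prop:expansion}
Suppose that \ref{A1}--\ref{A4} hold and that $\beta>3/4$. For $t\ge0$ and $\varphi\in\cC_b^\infty$,
\begin{equation}\label{eq:expansion}
  \langle\varphi,\eta^N_t\rangle
  =\frac1{\sqrt N}\sum_{i=1}^N\big(f^\varphi(0,\theta_0^i)-\langle f^\varphi(0),\mu_0\rangle\big)
  +\frac\alpha{\sqrt N}\sum_{k=0}^{\lfloor Nt\rfloor-1}\xi_k[f^\varphi(s_{k+1})]+\mathcal E_N,
\end{equation}
where, for a constant $C$ that may depend on $t$ and $\varphi$,
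\[
  \E|\mathcal E_N|\le C\sqrt N\,\kappa_N=C\big(N^{-1/2}+N^{3/2-2\beta}\big)\longrightarrow0.
\]
\end{proposition}

\begin{remark}\label{rmk:unique}
The maps $\eta\mapsto\langle\varphi,\eta_t\rangle$, with $\varphi\in\cC_b^\infty$ and $t\ge0$, generate the Borel $\sigma$-field of $\cC(\R_+,\cH^{-J_0+1,j_0})$. By Theorem~\ref{thm:main}, all limit points therefore have the same law, and the whole sequence $\eta^N$ converges. So $\eta^*$ is the limiting fluctuation process of~\cite{DGLMNS}. Its description there as a weak solution is recovered in Remark~\ref{rmk:weak}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section \ref{A1}--\ref{A4} hold and $\beta>3/4$. We write
\[
  \rho_k=\mu^N_{s_k}-\bar\mu_{s_k},
\]
so that $|\langle g,\rho_k\rangle|\le2\|g\|_0$. Since $\sigma_x$ and $\nabla\sigma_x$ are bounded, \eqref{eq:SGD} gives
\begin{equation}\label{eq:increment}
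  \E|\theta^i_{k+1}-\theta^i_k|^2\le C\big(N^{-2}+N^{-2\beta}\big)=C\kappa_N/N.
\end{equation}

\subsection{A preliminary estimate}

\begin{lemma}\label{lem:coupling}
For $k\le NT$ and $g\in\cC_b^1$, we have $\E\big[\langle g,\rho_k\rangle^2\big]\le C\|g\|_1^2\,\kappa_N$.
\end{lemma}

\begin{proof}
Let $X^i$ solve $\dot X^i_s=F(s,X^i_s)$ with $X^i_0=\theta^i_0$. The variables $X^1_s,\dots,X^N_s$ are independent and $\cF_0^N$-measurable, and their law is $\bar\mu_s$ by~\eqref{eq:push}. Put $D^i_k=\theta^i_k-X^i_{s_k}$ and $e_k=\max_i\E|D_k^i|^2$. Adding and subtracting $\frac1N\sum_ig(X^i_{s_k})$, we get
\begin{equation}\label{eq:split}
  \E\big[\langle g,\rho_k\rangle^2\big]\le2\|g\|_1^2\,(e_k+1/N).
\end{equation}
It is therefore enough to show that $e_k\le C\kappa_N$.

As $F$ is bounded and Lipschitz, $X^i_{s_{k+1}}-X^i_{s_k}=\frac1NF(s_k,X^i_{s_k})+O(N^{-2})$. By \ref{A2} and \ref{A4}, the drift $b^i_k=N\,\E[D^i_{k+1}-D^i_k\mid\cF^N_k]$ is thus
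\[
  b^i_k=F(s_k,\theta^i_k)-F(s_k,X^i_{s_k})
  -\alpha\,\E_\pi\big[\langle\sigma_x,\rho_k\rangle\nabla\sigma_x(\theta^i_k)\big]+O(1/N).
\]
Jensen's inequality and~\eqref{eq:split} with $g=\sigma_x$ give $\E|b^i_k|^2\le C(e_k+1/N)$. Using also~\eqref{eq:increment}, we obtain
\[
  \E|D^i_{k+1}|^2
  =\E|D^i_k|^2+\frac2N\E[D^i_k\cdot b^i_k]+\E|D^i_{k+1}-D^i_k|^2
  \le\Big(1+\frac CN\Big)e_k+\frac{C\kappa_N}N.
\]
Since $e_0=0$, induction gives $e_k\le\big((1+C/N)^k-1\big)\kappa_N\le e^{CT}\kappa_N$.
\end{proof}

\subsection{Linearization at finite width}
We first expand a single step of the algorithm.

\begin{lemma}\label{lem:step}
For $k\le NT$ and $g\in\cC_b^\infty$,
\begin{equation}\label{eq:step}
  N\langle g,\rho_{k+1}-\rho_k\rangle
  =\langle L_{s_k}g,\rho_k\rangle+\alpha\,\xi_k[g]+M_k[g]+R_k[g],
\end{equation}
where $M_k[g]$ is $\cF^N_{k+1}$-measurable and
\[
  \E\big[M_k[g]\mid\cF^N_k\big]=0,\qquad
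  \E\big[M_k[g]^2\big]\le C\|g\|_2^2\,\kappa_N,\qquad
  \E\big|R_k[g]\big|\le C\|g\|_2\,\kappa_N.
\]
\end{lemma}

\begin{proof}
Write $g_x=\nabla g\cdot\nabla\sigma_x$, so that $\|g_x\|_1\le C\|g\|_2$, and set
\[
  \Delta(x,y)=\big(y-\langle\sigma_x,\mu^N_{s_k}\rangle\big)\langle g_x,\mu^N_{s_k}\rangle-Q_{s_k}[g](x,y),
  \qquad
  W=N^{-\beta}\sum_{i=1}^N\nabla g(\theta^i_k)\cdot\varepsilon^i_k.
\]
Taylor's formula for $g(\theta^i_{k+1})-g(\theta^i_k)$, summed over $i$, and equation~\eqref{eq:LLN} give respectively
\begin{align*}
  N\langle g,\mu^N_{s_{k+1}}-\mu^N_{s_k}\rangle
  &=\alpha\,Q_{s_k}[g](x_k,y_k)+\alpha\,\Delta(x_k,y_k)+W+R',\\
  N\langle g,\bar\mu_{s_{k+1}}-\bar\mu_{s_k}\rangle
  &=\alpha\,\E_\pi Q_{s_k}[g]+R''.
\end{align*}
Here $\E|R'|\le C\|g\|_2\kappa_N$ by~\eqref{eq:increment}, and $|R''|\le C\|g\|_2/N$ by~\eqref{eq:Q}. Substituting $\mu^N_{s_k}=\bar\mu_{s_k}+\rho_k$ in $\Delta$ yields the exact identity
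\begin{equation}\label{eq:Delta}
  \Delta=\big(y-\langle\sigma_x,\bar\mu_{s_k}\rangle\big)\langle g_x,\rho_k\rangle
  -\langle g_x,\bar\mu_{s_k}\rangle\langle\sigma_x,\rho_k\rangle
  -\langle\sigma_x,\rho_k\rangle\langle g_x,\rho_k\rangle.
\end{equation}
By the definition of $L_{s_k}$, it follows that
\[
  \alpha\,\E_\pi\Delta=\langle L_{s_k}g,\rho_k\rangle-\alpha\,\E_\pi\big[\langle\sigma_x,\rho_k\rangle\langle g_x,\rho_k\rangle\big].
\]
So~\eqref{eq:step} holds with
\begin{align*}
  M_k[g]&=\alpha\big(\Delta(x_k,y_k)-\E_\pi\Delta\big)+W,\\
  R_k[g]&=R'-R''-\alpha\,\E_\pi\big[\langle\sigma_x,\rho_k\rangle\langle g_x,\rho_k\rangle\big].
\end{align*}

The bound on $R_k[g]$ follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:coupling}, applied for each fixed $x$. The random function $\Delta$ is $\cF^N_k$-measurable, so both terms of $M_k[g]$ are conditionally centered by \ref{A2} and \ref{A4}. By \ref{A4}, $\E[W^2]\le\|g\|_1^2N^{1-2\beta}$. Finally, we bound $|\langle\sigma_x,\rho_k\rangle|$ by a constant in the last term of~\eqref{eq:Delta} and use Lemma~\ref{lem:coupling} again:
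\[
  \E\big[(\Delta(x_k,y_k)-\E_\pi\Delta)^2\big]\le\E_\pi\E[\Delta^2]
  \le C\,\E_\pi[1+y^2]\,\|g\|_2^2\,\kappa_N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Let $n=\lfloor Nt\rfloor$, $f=f^\varphi$ and $f_k=f(s_k)$. Constants may now depend on $t$ and $\varphi$. By Theorem~\ref{thm:pde}, $s\mapsto f(s)$ is bounded and Lipschitz in $\cC_b^2$. For $k<n$, Lemma~\ref{lem:step} with $g=f_{k+1}$ gives
\begin{equation}\label{eq:telescope}
  \langle f_{k+1},\rho_{k+1}\rangle-\langle f_k,\rho_k\rangle
  =\langle h_k,\rho_k\rangle+\frac1N\big(\alpha\,\xi_k[f_{k+1}]+M_k[f_{k+1}]+R_k[f_{k+1}]\big),
\end{equation}
where, because $f$ solves~\eqref{eq:T},
\[
  h_k=f_{k+1}-f_k+\frac1NL_{s_k}f_{k+1}
  =\int_{s_k}^{s_{k+1}}\big(L_{s_k}f_{k+1}-L_sf(s)\big)\,ds.
\]
By~\eqref{eq:L}, $\|h_k\|_0\le CN^{-2}$, so $\sum_{k<n}|\langle h_k,\rho_k\rangle|\le C/N$. The variables $M_k[f_{k+1}]$ are orthogonal in $L^2$, and $1/N\le\kappa_N$. Hence
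\begin{equation}\label{eq:errors}
  \E\Big|\frac1N\sum_{k<n}\big(M_k[f_{k+1}]+R_k[f_{k+1}]\big)\Big|
  \le C\sqrt{\kappa_N/N}+C\kappa_N\le C\kappa_N.
\end{equation}
Moreover, $\langle\varphi,\mu^N_t-\bar\mu_t\rangle=\langle f_n,\rho_n\rangle+O(1/N)$, by~\eqref{eq:mu-lip} and because $\mu^N_t=\mu^N_{s_n}$ and $\|\varphi-f_n\|_0\le C/N$. Summing~\eqref{eq:telescope} over $k<n$, we conclude that
\[
  \E\Big|\langle\varphi,\mu^N_t-\bar\mu_t\rangle-\langle f_0,\rho_0\rangle-\frac\alpha N\sum_{k<n}\xi_k[f_{k+1}]\Big|\le C\kappa_N.
\]
Multiplying by $\sqrt N$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We use Lindeberg's theorem in the following form~\cite[Section~3.4]{Dur}. For each $N$, let $(Z_{N,\ell})_\ell$ be a finite family of independent centered variables. If $\sum_\ell\E[Z_{N,\ell}^2]\to V$ and $\sum_\ell\E[Z_{N,\ell}^2\mathbf 1_{|Z_{N,\ell}|>\epsilon}]\to0$ for every $\epsilon>0$, then $\sum_\ell Z_{N,\ell}$ converges in law to $\mathcal N(0,V)$. (For $V=0$ this is Chebyshev's inequality.)

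\medskip\noindent
\emph{Step 1.} Fix $a_j\in\R$, $t_j\in[0,T]$ and $\varphi_j\in\cC_b^\infty$ for $1\le j\le p$. Let $f^{(j)}$ solve~\eqref{eq:T} on $[0,t_j]$ with terminal datum $\varphi_j$, extend it by $0$ to $(t_j,T]$, and set $f=\sum_ja_jf^{(j)}$. Note that $k<\lfloor Nt_j\rfloor$ if and only if $s_{k+1}\le t_j$. By Proposition~\ref{prop:expansion}, the difference between $\sum_ja_j\langle\varphi_j,\eta^N_{t_j}\rangle$ and
\[
  S_N=\frac1{\sqrt N}\sum_{i=1}^N\big(f(0,\theta_0^i)-\langle f(0),\mu_0\rangle\big)
  +\frac\alpha{\sqrt N}\sum_{k<\lfloor NT\rfloor}\xi_k[f(s_{k+1})]
\]
tends to $0$ in $L^1$. The summands of $S_N$ are centered, and they are independent by \ref{A2} and \ref{A3}. Thus
\[
  \Var(S_N)=\Var\big(f(0,\theta_0^1)\big)
  +\frac{\alpha^2}N\sum_{k<\lfloor NT\rfloor}\Var_\pi\big(Q_{s_k}[f(s_{k+1})]\big).
\]
By~\eqref{eq:Q}, the last term is, up to $O(1/N)$, a Riemann sum of a bounded piecewise continuous function. So $\Var(S_N)$ converges to
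\begin{equation}\label{eq:V}
  V=\Var\big(f(0,\theta_0^1)\big)+\alpha^2\int_0^T\Var_\pi\big(Q_r[f(r)]\big)\,dr.
\end{equation}
The summands are bounded by $C/\sqrt N$ in the first sum and by $C(1+|y_k|)/\sqrt N$ in the second. The truncated second moments in Lindeberg's condition therefore add up to at most
\[
  C\,\E_\pi\big[(1+|y|)^2\,\mathbf 1_{C(1+|y|)>\epsilon\sqrt N}\big],
\]
which tends to $0$. Hence $S_N$, and with it $\sum_ja_j\langle\varphi_j,\eta^N_{t_j}\rangle$, converges in law to $\mathcal N(0,V)$.

\medskip\noindent
\emph{Step 2.} On $\cD(\R_+,\cH^{-J_0+1,j_0})$, the map $\eta\mapsto\sum_ja_j\langle\varphi_j,\eta_{t_j}\rangle$ is continuous at every continuous path. Passing to the limit along a subsequence that converges to $\eta^*$, we get
\[
  \sum_{j=1}^pa_j\langle\varphi_j,\eta^*_{t_j}\rangle\sim\mathcal N(0,V).
\]
As $T$ and the linear combination are arbitrary, the family of all variables $\langle\varphi,\eta^*_t\rangle$ is centered Gaussian. Now take $p=2$, $(\varphi_1,t_1)=(\varphi,s)$ and $(\varphi_2,t_2)=(\psi,t)$. Since $f^{(1)}$ vanishes after time $s$, identifying the coefficient of $2a_1a_2$ in~\eqref{eq:V} gives~\eqref{eq:covariance}. \qed

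\begin{remark}\label{rmk:weak}
The independence statement~\cite[Proposition~2]{DGLMNS} was not needed above, but it also follows from Lemma~\ref{lem:step}. For $g\in\cC_b^\infty$ and $s\le t$, set
\[
  \Lambda(\eta)=\langle g,\eta_t-\eta_s\rangle-\int_s^t\langle L_rg,\eta_r\rangle\,dr.
\]
The limit equation of~\cite[Section~3.5.1]{DGMN} says that $\Lambda(\eta^*)=\langle g,\sG_t-\sG_s\rangle$, where $\sG$ is the driving Gaussian noise. For $\eta^*$ to be a weak solution in the sense of~\cite{DGLMNS}, the increment $\sG_t-\sG_s$ must also be independent of $(\eta^*_r)_{r\le s}$.

To see this, sum~\eqref{eq:step} over $\lfloor Ns\rfloor\le k<\lfloor Nt\rfloor$ and divide by $\sqrt N$. By~\eqref{eq:mu-lip} and~\eqref{eq:L}, passing from discrete to continuous time costs $O(N^{-1/2})$. Bounding the other errors as in~\eqref{eq:errors}, we find
\[
  \E\Big|\Lambda(\eta^N)-\frac\alpha{\sqrt N}\sum_{k=\lfloor Ns\rfloor}^{\lfloor Nt\rfloor-1}\xi_k[g]\Big|\longrightarrow0.
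\]
The sum is independent of $\cF^N_{\lfloor Ns\rfloor}$, hence of $(\eta^N_{r_1},\dots,\eta^N_{r_q})$ for any $r_1,\dots,r_q\le s$. The map $\Lambda$ is continuous at continuous paths, and independence is preserved by joint convergence in law. So $\langle g,\sG_t-\sG_s\rangle$ is independent of $(\eta^*_r)_{r\le s}$. Since $g$ ranges over a dense linear subspace of $\cH^{J_0,j_0}$, characteristic functions show that $\sG_t-\sG_s$ is too.
\end{remark}

\section{Backward transport equation}\label{sec:pde}

It remains to solve~\eqref{eq:T}. As in~\cite[Section~6]{DGLMNS}, we integrate along characteristics. Uniform norms shorten the argument, because composition with the flow is then controlled by the chain rule alone.

\begin{theorem}\label{thm:pde}
Suppose that \ref{A1}--\ref{A4} hold, and let $t\ge0$ and $\varphi\in\cC_b^\infty$. Equation~\eqref{eq:T} has exactly one solution $f^\varphi\in\cC^1([0,t]\times\R^d)$. It belongs to $\cC^1([0,t],\cC_b^m)$ for every $m$, and hence to $\cC^1([0,t],\cH^{J_0,j_0})$.
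\end{theorem}

In particular, $f^\varphi$ is the function denoted in the same way in~\cite{DGLMNS}.

\subsection{Characteristic flow}
Let $\Phi_{s,r}(w)$ be the value at time $r$ of the solution of $\dot X_r=F(r,X_r)$ with $X_s=w$. Recall that $F$ and its $w$-derivatives are bounded and Lipschitz. By the classical theory of ordinary differential equations~\cite[Chapter~V]{Har}, $\Phi$ is $\cC^1$ in $(s,r,w)$ and smooth in $w$. By Gronwall's lemma, each $w$-derivative of positive order is bounded on $[0,t]^2\times\R^d$. The chain rule then gives
\begin{equation}\label{eq:composition}
  \|g\circ\Phi_{s,r}\|_m\le C\|g\|_m,\qquad s,r\in[0,t].
\end{equation}

Since $\alpha\,\E_\pi Q_s[g]=\langle F(s,\cdot)\cdot\nabla g,\bar\mu_s\rangle$, equation~\eqref{eq:LLN} is the continuity equation $\partial_s\bar\mu+\operatorname{div}(F\bar\mu)=0$. A weakly continuous curve of probability measures that solves a continuity equation with a bounded Lipschitz field is the image of its initial value under the flow~\cite[Proposition~8.1.8]{AGS}. Thus
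\begin{equation}\label{eq:push}
  \bar\mu_s=\mu_0\circ\Phi_{0,s}^{-1}.
\end{equation}

\subsection{Duhamel formula}
Let $\varphi\in\cC_b^\infty$, and let $h\in\cC([0,t],\cC_b^m)$ for every $m$. A function $u\in\cC^1([0,t]\times\R^d)$ satisfies $\partial_su+F\cdot\nabla u+h=0$ if and only if its derivative along every characteristic is $-h$. The only such function with $u(t)=\varphi$ is therefore
\begin{equation}\label{eq:Duhamel}
  u(s)=\varphi\circ\Phi_{s,t}+\int_s^th(r)\circ\Phi_{s,r}\,dr,
\end{equation}
which is indeed $\cC^1$ because $\Phi$ is.

By~\eqref{eq:composition}, $u(s)$ is bounded in every $\cC_b^m$, uniformly in $s$. So is $\partial_su=-F\cdot\nabla u-h$, and hence $s\mapsto u(s)$ is Lipschitz in every $\cC_b^m$. The same identity now shows that $\partial_su$ is continuous in every $\cC_b^m$. Thus $u\in\cC^1([0,t],\cC_b^m)$ for all $m$.

\subsection{Proof of Theorem~\ref{thm:pde}}
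Let $B$ be the Banach space $\cC([0,t],\cC_b^1)$. Suppose that $f$ belongs to $B$ or to $\cC^1([0,t]\times\R^d)$; in both cases $\nabla f$ is jointly continuous. By~\eqref{eq:push} and the compact support of $\mu_0$, the quantity $\langle\nabla f(r)\cdot\nabla\sigma_x,\bar\mu_r\rangle$ is continuous in $r$ and bounded in $(r,x)$. By \ref{A1} and dominated convergence, $h(r)=A_rf(r)$ is then continuous in every $\cC_b^m$, so the previous subsection applies to it.

Consequently, the $\cC^1$ solutions of~\eqref{eq:T} are exactly the solutions $f\in B$ of
\[
  f=u_0+Kf,\qquad\text{where}\quad
  u_0(s)=\varphi\circ\Phi_{s,t},\quad
  Kf(s)=\int_s^t\big(A_rf(r)\big)\circ\Phi_{s,r}\,dr,
\]
and they belong to $\cC^1([0,t],\cC_b^m)$ for all $m$. Both $u_0$ and $Kf$ are of the form~\eqref{eq:Duhamel}, so $u_0\in B$ and $K$ maps $B$ to $B$. From $\|A_rg\|_1\le C\|g\|_1$ and~\eqref{eq:composition} we get
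\[
  \|Kf(s)\|_1\le C\int_s^t\|f(r)\|_1\,dr.
\]
By iteration, $K^n$ has operator norm at most $(Ct)^n/n!$. Hence $I-K$ is invertible on $B$, and $f^\varphi=\sum_{n\ge0}K^nu_0$ is the unique solution. \qed

\begin{thebibliography}{99}

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{CRBV}
Z.~Chen, G.~Rotskoff, J.~Bruna, and E.~Vanden-Eijnden, \emph{A dynamical central limit theorem for shallow neural networks}, Advances in Neural Information Processing Systems \textbf{33} (2020), 22217--22230.

\bibitem{DBDFS}
V.~De~Bortoli, A.~Durmus, X.~Fontaine, and U.~\c{S}im\c{s}ekli, \emph{Quantitative propagation of chaos for SGD in wide neural networks}, Advances in Neural Information Processing Systems \textbf{33} (2020).

\bibitem{DM}
P.~Del~Moral, \emph{Mean field simulation for Monte Carlo integration}, Chapman \& Hall/CRC, 2013.

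\bibitem{DGLMNS}
A.~Descours, A.~Guillin, G.~Lacour, M.~Michel, B.~Nectoux, and P.~Stos, \emph{Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process}, arXiv:2606.05982, 2026.

\bibitem{DGMN}
A.~Descours, A.~Guillin, M.~Michel, and B.~Nectoux, \emph{Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case}, J. Mach. Learn. Res. \textbf{25} (2024). Numbering as in arXiv:2207.12734.

\bibitem{DL}
A.~Descours and G.~Lacour, \emph{Fluctuations of nonlinear observables in mean field neural network training}, arXiv:2610.09768, 2026.

\bibitem{Dur}
R.~Durrett, \emph{Probability: theory and examples}, 5th ed., Cambridge University Press, 2019.

\bibitem{FL}
Y.~Feng and J.~Lu, \emph{Law of large numbers and central limit theorem for trained compositional networks}, arXiv:2612.13817, 2026.

\bibitem{GNS}
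A.~Guillin, B.~Nectoux, and P.~Stos, \emph{Uniform-in-time concentration in two-layer neural networks via transportation inequalities}, arXiv:2603.01842, 2026.

\bibitem{Har}
P.~Hartman, \emph{Ordinary differential equations}, 2nd ed., SIAM, 2002.

\bibitem{JT}
B.~Jourdain and A.~Tse, \emph{Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions}, Electron. J. Probab. \textbf{26} (2021).

\bibitem{MMN}
S.~Mei, A.~Montanari, and P.-M.~Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018), E7665--E7671.

\bibitem{SSb}
J.~Sirignano and K.~Spiliopoulos, \emph{Mean field analysis of neural networks: a central limit theorem}, Stochastic Process. Appl. \textbf{130} (2020), 1820--1852.

\bibitem{SSa}
J.~Sirignano and K.~Spiliopoulos, \emph{Mean field analysis of neural networks: a law of large numbers}, SIAM J. Appl. Math. \textbf{80} (2020), 725--752.

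\bibitem{Szn}
A.-S.~Sznitman, \emph{Topics in propagation of chaos}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX--1989, Lecture Notes in Math., vol.~1464, Springer, 1991, pp.~165--251.

\end{thebibliography}

\end{document}
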